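# A finite-population analysis of EDAs with Mallows models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unanue, Merino and Lozano proved that an Estimation of Distribution Algorithm based on the Mallows model, started from the uniform distribution, converges to the optimum of a Mallows fitness function when the population is infinite. Their analysis gives neither a population size nor a runtime. We determine both, with their leading constants, for the same algorithm on permutations of length $n$ with $M$ disjoint 2-tournaments per iteration. Let $M^*=\frac{2\pi}{9}n^3\ln n$. For $(\frac12+\varepsilon)M^*\le M\le e^{\sqrt n}$ and $n\to\infty$ we prove that: a) with high probability, the model becomes degenerate after $\sqrt{\pi n}\,\ln n+O(\sqrt n)$ iterations; b) its limit changes from a wrong permutation to the optimum at $M\sim M^*$, and inside the transition window its distance to the optimum is asymptotically Poisson; and c) with high probability, the optimum is sampled if and only if this distance is at most three. Smaller populations are not covered.

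**Keywords** Estimation of Distribution Algorithms · Permutation-based Optimization · Mallows Model · Population Sizing · Runtime Analysis

## 1 Introduction

### 1.1 Context

An Estimation of Distribution Algorithm (EDA) repeatedly samples a probabilistic model, selects good solutions and fits a new model to them. For permutation problems, a common choice is the Mallows model, which has a central permutation and a spread parameter. The resulting algorithm is the Mallows-EDA [4].

Its mathematical study was started by Unanue, Merino and Lozano [16], who replaced the population by its expectation and classified the limits of the resulting dynamical system. For a Mallows fitness function they obtained two kinds of behavior. From the uniform distribution, the system converges to the optimum [16, Lemma 5]. From a model with a wrong center, it keeps or leaves that center according to an implicitly defined threshold on the spread parameter [16, Sect. 5.2].

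### 1.2 Motivation

With a finite population, the two behaviors interact. Sampling noise can produce a wrong center from a uniform start, and the growing spread parameter can then make the error permanent. The convergence theorem of [16] therefore does not say whether a population of polynomial size suffices, or how long a run takes. The finite-population behavior and the runtime are both left as future work in [16, Sect. 6].

### 1.3 Contribution

We answer both questions for the Mallows fitness function and the uniform start, as $n\to\infty$. The selection scheme and the estimator are those of [16]. For $M$ tournaments per iteration, with $(\frac12+\varepsilon)M^*\le M\le e^{\sqrt n}$, Theorem 1 describes the limit of the run, the time needed to reach it, and the first time the optimum is sampled. In particular, if
$$M=\tfrac{2\pi}{9}\,n^3\left(\ln n-\tfrac12\ln\ln n+x+o(1)\right),$$
then the probability of converging to the optimum tends to $\exp(-e^{-x}/(4\sqrt\pi))$. So the conclusion of [16, Lemma 5] holds with high probability for $M^*\le M\le e^{\sqrt n}$, and the constant $2\pi/9$ cannot be lowered.

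The outcome is decided in two iterations. The first reverses some adjacent pairs. In the second, selection and the bias of the model cancel to leading order, and each error is repaired with probability close to $1/2$. After that, the center does not move.

The same estimates give the leading term of the threshold of [16] for initial centers within $\sqrt n$ disjoint adjacent transpositions of the optimum (Corollary 2).

### 1.4 Related work

The closest work is [16]. Runtime analyses of EDAs have concentrated on bit strings [10], and those for permutations on mutation-based algorithms [6,14]. Minimizing the number of inversions, which is equivalent to the problem treated here, is a standard benchmark [2,14]. We know of no earlier runtime or population-size theorem for a Mallows-EDA.

Several ideas below are borrowed. Under a normality assumption, a 2-tournament shifts the mean by $1/\sqrt\pi$ standard deviations. This is the basis of the selection-intensity models [11,12], and Lemma 2 proves a version of it for our process. Sizing a population by the signal-to-noise ratio of one decision is familiar from [8].

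Recovering a center from one fixed noisy sample is studied in [3,15], and we use the pairwise-majority approach of [3]. Exchange arguments like that of Lemma 1(i) appear in [3,16]. Passing from a central to a local limit theorem by log-concavity is due to Bender [1].

Section 2 defines the algorithm and analyzes one iteration. Section 3 states and proves the main results, and Sect. 4 concludes. Appendix A contains the estimates on the Mallows model.

## 2 EDA based on Mallows models

### 2.1 Notation

A permutation $\tau\in\Sigma_n$ places item $a$ at position $\tau(a)$, and $I$ is the identity. The Kendall tau distance $d(\tau,\sigma)$ counts the pairs of items that $\tau$ and $\sigma$ order differently.

The fitness $f$ is any strictly decreasing function of $d(\cdot,\sigma^*)$. This includes the Mallows function with any positive spread parameter. After relabeling the items, $\sigma^*=I$, and we write $D(\tau)=d(\tau,I)$.

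A *block* is a set of consecutive items, and an *adjacent pair* is a block of size two. If $A$ is a set of disjoint adjacent pairs, $\sigma_A$ is the permutation that disagrees with $I$ exactly on the pairs of $A$. Two elementary properties are used throughout.

**(E)** If $\tau$ and $\sigma$ order $a$ and $b$ in the same way, then exchanging $a$ and $b$ in $\tau$ increases $d(\tau,\sigma)$. Indeed, the increase is one plus twice the number of items lying between $a$ and $b$ in both permutations.

**(B)** Given disjoint blocks, write $D=R+J$, where $J$ counts the inversions inside the blocks. Rearranging the items of a block among their positions does not change $R$, because every other item is smaller than all of them or larger than all of them.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and
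$$u\doteq v\quad\text{for}\quad u=v\,\bigl(1+O(n^{-1/4})\bigr).$$
All estimates are uniform in the spread parameter, the set $A$ and the population size, within the stated ranges. Finally, $\bar\Phi$ is the standard normal upper tail, and
$$\delta=\frac{3}{\sqrt{\pi n^3}},\qquad M^*=\frac{2\pi}{9}n^3\ln n,\qquad \gamma=\frac{M}{M^*},\qquad\text{so that}\quad \frac{M\delta^2}{2}=\gamma\ln n .$$

### 2.2 EDAs based on finite populations

A 2-tournament draws $X_1,X_2$ independently from a distribution $P$ and returns the fitter one, $W$. Ties are decided by a fair coin. Put $y(u)=P(D=u)$ and $w(u)=2P(D>u)+y(u)$. The law $P^S$ of $W$ is given by
$$P^S(\tau)=P(\tau)\,w(D(\tau)),\qquad 0\le w\le 2,\qquad w(u)-w(u+1)=y(u)+y(u+1). \tag{1}$$
Subscripts $1,2$ will indicate values at $X_1,X_2$. For every function $F$ on $\Sigma_n$,
$$\mathbb E F(W)=\mathbb E F_1+\tfrac12\,\mathbb E\bigl[(F_1-F_2)\operatorname{sgn}(D_2-D_1)\bigr]. \tag{2}$$
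The deterministic operator $G$ of [16] fits the next model to $P^S$. We fit it to $M$ independent winners instead.

### 2.3 Mallows model

Let $q=e^{-\theta}$, $[j]_q=1+q+\dots+q^{j-1}$ and $Z(q)=\prod_{j=1}^n[j]_q$. The model $\mathrm{MM}(\sigma,\theta)$ gives $\tau$ the probability $q^{d(\tau,\sigma)}/Z(q)$. It is uniform for $\theta=0$, and it is the degenerate distribution $1_\sigma$ for $\theta=\infty$.

Under this model, $Y=d(\cdot,\sigma)$ is distributed as $\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent and $\mathbb P(\xi_j=u)=q^u/[j]_q$ for $0\le u<j$ [7]. Define
$$g(\theta)=\mathbb EY,\qquad V(\theta)=\operatorname{Var}Y=-g'(\theta),\qquad \kappa(\theta)=\mathbb P(Y_1=Y_2),\qquad L(\theta)=\min\{n,1+1/\theta\}.$$
Propositions 1 and 2 of Appendix A give
$$V\asymp nL^2\quad(\theta\le2),\qquad V\asymp g\asymp nq\quad(\theta\ge 2),\qquad |V'|\le CLV, \tag{3}$$
$$\kappa\doteq(4\pi V)^{-1/2}\quad(\theta\le 2),\qquad \int_0^2\sqrt{V(\theta)}\,d\theta=\sqrt n\ln n+O(\sqrt n). \tag{4}$$
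Since $V(0)=\sum_j(j^2-1)/12$ and $L\le n$, it follows that
$$V(\theta)\doteq n^3/36\quad\text{and}\quad\kappa(\theta)\doteq\delta\qquad\text{for }\theta\le n^{-5/4}. \tag{5}$$

### 2.4 Mathematical modeling

**Algorithm 1** Mallows-EDA with $M$ tournaments. For $t=0,1,2,\dots$:

1. Draw $2M$ independent permutations from $P_t=\mathrm{MM}(\sigma_t,\theta_t)$ and play $M$ disjoint 2-tournaments, with winners $W_1,\dots,W_M$.
2. Let $\sigma_{t+1}$ be any minimizer of $\frac1M\sum_i d(W_i,\cdot)$.
3. Let $\theta_{t+1}\in[0,\infty]$ be such that $g(\theta_{t+1})$ equals this minimum.

Steps 2 and 3 are maximum likelihood estimation. Once $\theta_t=\infty$, the model never changes again.

For a pair of items $e$, let $\chi_e(\tau)=1$ if $\tau$ orders $e$ as the current center does, and $\chi_e(\tau)=-1$ otherwise. The *margin* of $e$ is $m_e=\mathbb E\chi_e(W)$. The pair is *lost* if $\sum_i\chi_e(W_i)\le0$, and *tied* if this sum is zero.

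Suppose that no pair is tied and that reversing the lost pairs in the center gives a permutation. We call that permutation the *majority order*. It is the unique minimizer in Step 2, because it minimizes the contribution of every pair.

In the rest of this section, $P=\mathrm{MM}(\sigma_A,\theta)$ with $\theta<\infty$, and
$$p=\frac{q}{1+q},\qquad \beta=1-2p=\tanh(\theta/2).$$
Apply (B) to the pairs of $A$, and let $B$ count the $e\in A$ with $\chi_e=-1$. Then
$$Y=R+B,\qquad D=R+|A|-B. \tag{6}$$
The weight $q^{R+B}$ factorizes. Hence $R$ and the signs $\chi_e$, $e\in A$, are independent, and each of these signs is $-1$ with probability $p$. In particular, $D_1-D_2$ and $Y_1-Y_2$ have the same law, so $\sum_u y(u)^2=\kappa$ for every $A$.

**Lemma 1** *The margins satisfy the following.*

*(i) If $e\notin A$, then $m_e\ge\beta+(1-\beta)\kappa$.*

*(ii) If $e\in A$, then $\beta-\kappa\le m_e\le\beta-\kappa+2\beta^2\kappa$, and also $m_e\ge1-4p$.*

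*(iii) If $e,e'\in A$ are distinct, then $|\mathbb E\,\chi_e(W)\chi_{e'}(W)|\le2\beta^2+4\sqrt\kappa$.*

**Proof** (i) Take $\tau$ with $\chi_e(\tau)=1$, and exchange the items of $e$ to obtain $\tau'$. Let $u=D(\tau)$, $u'=D(\tau')$ and $z=2P(D>u)$. Both $I$ and $\sigma_A$ order $e$ as $\tau$ does, so (E) gives $u'>u$ and $P(\tau')\le qP(\tau)$. Therefore
$$w(u)=z+y(u),\qquad w(u')\le z-y(u'),\qquad P(\tau)-P(\tau')\ge\beta\bigl(P(\tau)+P(\tau')\bigr).$$
Consequently,
$$\begin{aligned}P^S(\tau)-P^S(\tau')&\ge P(\tau)y(u)+P(\tau')y(u')+\beta z\bigl(P(\tau)+P(\tau')\bigr)\\&\ge(1-\beta)\bigl(P(\tau)y(u)+P(\tau')y(u')\bigr)+\beta\bigl(P^S(\tau)+P^S(\tau')\bigr).\end{aligned}$$
The pairs $\{\tau,\tau'\}$ partition $\Sigma_n$, and $\sum_{\rho\in\Sigma_n} P(\rho)y(D(\rho))=\kappa$. Summing proves (i).

(ii) Write $D=D'+\mathbf 1\{\chi_e=1\}$, where $D'$ is independent of $\chi_e$, and let $u_j=\mathbb P(D_1'-D_2'=j)=u_{-j}$. The two competitors have different values of $\chi_e$ with probability $b=(1-\beta^2)/2$. As $\mathbb E\operatorname{sgn}(D_2'-D_1'-1)=-(u_0+u_1)$, Eq. (2) gives
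$$m_e=\beta-b(u_0+u_1).$$
Also $\kappa=(1-b)u_0+bu_1$. Hence $m_e=\beta-\kappa+\beta^2u_0$, with $0\le u_0\le2\kappa$. The last bound in (ii) follows from $P^S\le2P$.

(iii) Remove the contributions of $e$ and $e'$ from $D$ to obtain $D''$, which is independent of $(\chi_e,\chi_{e'})$. By (1), $|w(D)-w(D'')|\le4\max y\le4\sqrt\kappa$. Moreover, $\mathbb E_P[\chi_e\chi_{e'}w(D'')]=\beta^2\,\mathbb E_P w(D'')\in[0,2\beta^2]$. $\square$

Next we measure the progress $h=g(\theta)-\mathbb EY(W)$ made by selection.

**Lemma 2** *Let $|A|\le\sqrt n$. If $\theta\le2$, then $h\doteq\sqrt{V/\pi}$. If $\theta\ge2$, then $c\min\{g,\sqrt g\}\le h\le C\sqrt g$.*

**Proof** Put $U=Y_1-Y_2$. By (2) and (6), $h=\frac12\mathbb E[U\operatorname{sgn}U']$, where $U'=U-2(B_1-B_2)$. For all reals, $0\le|u|-u\operatorname{sgn}u'\le2|u-u'|$. Thus
$$0\le\tfrac12\mathbb E|U|-h\le2\,\mathbb E|B_1-B_2|\le2\min\{v,\sqrt v\},\qquad v=\mathbb E(B_1-B_2)^2,$$
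where the last step uses that $B_1-B_2$ is an integer. By (3), $v\le2q\sqrt n\le Cn^{-1/2}V$. Therefore
$$h=\tfrac12\mathbb E|U|+O\bigl(n^{-1/4}\min\{V,\sqrt V\}\bigr).$$

The variable $U$ is a sum of independent centered terms with total variance $2V$. By Proposition 1(ii), their third absolute moments sum to $O(LV)$.

For $\theta\le2$, the Wasserstein bound in (A.1) gives $\mathbb E|U|=2\sqrt{V/\pi}+O(L)$, and $L=O(\sqrt{V/n})$.

For $\theta\ge2$, the moment bound in (A.1) gives $\mathbb E|U|^3\le C(V^{3/2}+V)$. By the Cauchy–Schwarz inequality,
$$\sqrt{2V}\ge\mathbb E|U|\ge\frac{(\mathbb EU^2)^2}{\mathbb E|U|^3}\ge c\min\{V,\sqrt V\},$$
and $V\asymp g$. $\square$

Let $\bar Y=\frac1M\sum_iY(W_i)$. Call the iteration *accurate* if $|\bar Y-(g-h)|\le\sqrt{V/n}$. Since $P^S\le2P$, the variance of $Y(W)$ is at most $2V$. By Chebyshev's inequality,
$$\mathbb P(\text{the iteration is not accurate})\le 2n/M. \tag{7}$$

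**Lemma 3** *Let $|A|\le\sqrt n$, and let an accurate iteration produce $\mathrm{MM}(\sigma',\theta')$. Suppose that either $\sigma'=\sigma_A$, or $\theta\le1/n$ and $d(\sigma',\sigma_A)\le\sqrt n$. Write $g=g(\theta)$ and $V=V(\theta)$. For large $n$:*

*(i) If $\theta\le2$, then $\theta'-\theta\doteq(\pi V)^{-1/2}$ and $\int_\theta^{\theta'}\sqrt{V(s)}\,ds\doteq\pi^{-1/2}$.*

*(ii) If $\theta>2$ and $g\ge1$, then $g-g(\theta')\asymp\sqrt g$.*

*(iii) If $g<1$, then $g(\theta')<1$.*

**Proof** If $\sigma'=\sigma_A$, then $g(\theta')=\bar Y$. Otherwise $|g(\theta')-\bar Y|\le\sqrt n=O(\sqrt V/n)$. In both cases,
$$g-g(\theta')=h+O(\sqrt{V/n}).$$
Together with Lemma 2 and (3), this gives (ii). If $g<1$, then $\theta>2$ and $g(\theta')\le(1-c)g+Cn^{-1/2}<1$, which is (iii).

For (i), we have $\int_\theta^{\theta'}V(s)\,ds=g-g(\theta')\doteq\sqrt{V/\pi}$. By (3) and the monotonicity of $L$, we have $V(s)=V\,(1+O(n^{-1/2}))$ on $[\theta,\theta+V^{-1/2}]$. As $\pi^{-1/2}<1$, the point $\theta'$ lies in this interval, and both estimates follow. $\square$

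## 3 Limiting behavior for a Mallows model function

Section 3.1 treats finite populations and the uniform start. Section 3.2 returns to infinite populations and considers a start near the optimum. Table 1 summarizes the finite-population results.

### 3.1 $P_0$ a uniform initial probability distribution

**Theorem 1** *Fix $\varepsilon>0$, and let $f$ be a strictly decreasing function of $d(\cdot,\sigma^*)$. Run Algorithm 1 from the uniform distribution, with*
$$\left(\tfrac12+\varepsilon\right)M^*\le M\le e^{\sqrt n}.$$
*Put $T=\inf\{t:\theta_t=\infty\}$, $K=d(\sigma_2,\sigma^*)$ and*
$$\lambda=\frac n2\,\bar\Phi\!\left(3\sqrt{\frac{M}{\pi n^3}}\right).$$

*(a) W.h.p., $T=\sqrt{\pi n}\,\ln n+O(\sqrt n)$, the center $\sigma_t$ equals $\sigma_2$ for all $t\ge2$, and $\sigma_2$ differs from $\sigma^*$ by $K\le\sqrt n$ disjoint adjacent transpositions.*

*(b) If $\lambda\to\lambda_0\in[0,\infty)$, then $K$ converges in distribution to $\mathrm{Poisson}(\lambda_0)$. If $\lambda\to\infty$, then $K/\lambda\to1$ in probability.*

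*(c) W.h.p., $\sigma^*$ is sampled during the run if and only if $K\le3$. In that case, it is first sampled at iteration $\sqrt{\pi n}\,\ln n+O(\sqrt n)$.*

**Corollary 1** *Under the assumptions of Theorem 1, write $M=\frac{2\pi}9n^3(\ln n-\frac12\ln\ln n+x_n)$ and suppose that $x_n\to x\in[-\infty,\infty]$. Then the probability that the model converges to $1_{\sigma^*}$ tends to $\exp(-e^{-x}/(4\sqrt\pi))$.*

**Proof** For finite $x$, the estimate $\bar\Phi(s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$ gives $\lambda\to e^{-x}/(4\sqrt\pi)$. For infinite $x$, the same limit follows because $\lambda$ decreases with $M$. Apply parts (a) and (b). $\square$

The proof of Theorem 1 has four steps.

1. In Sect. 3.1.1, the errors of the first iteration are counted.
2. In Sect. 3.1.2, each error is shown to survive the second iteration with probability close to $1/2$.
3. In Sect. 3.1.3, the center is shown to stay fixed, and $T$ is computed.
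4. In Sect. 3.1.4, it is decided whether the optimum is sampled.

Since $P_0$ is uniform, we may take $\sigma_0=I$. Call iteration $t$ *regular* if it is accurate, the majority order exists, and:

- for $t=0$, $\sigma_1=\sigma_{A_1}$ for a set $A_1$ of at most $\sqrt n$ disjoint adjacent pairs;
- for $t=1$, $\sigma_2=\sigma_{A_2}$ with $A_2\subseteq A_1$;
- for $t\ge2$, $\sigma_{t+1}=\sigma_t$.

Iterations with $\theta_t=\infty$ are regular. Let $\mathcal R_t$ be the event that iterations $0,\dots,t-1$ are regular. Lemma 3 applies successively to these iterations, as long as the spread parameter is finite. With (5), it shows that on $\mathcal R_t$,
$$\theta_t\doteq2t\delta\quad(t=1,2,3),\qquad \theta_t\ge\theta_3\quad(t\ge3). \tag{8}$$

By Hoeffding's inequality, a pair with $m_e>0$ is lost with probability at most $e^{-Mm_e^2/2}$. Since $\gamma\ge\frac12+\varepsilon$, for every constant $a>0$,
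$$m_e\ge(a-o(1))\delta\quad\Longrightarrow\quad\mathbb P(e\text{ is lost})\le n^{-(a^2-o(1))\gamma}=o\bigl(n^{-a^2/2}\bigr). \tag{9}$$
A pair with $|m_e|\le\frac12$ is tied with probability $O(M^{-1/2})=o(1/n)$.

#### 3.1.1 The first iteration

**Lemma 4** *Let $P$ be uniform and let $r$ be fixed. Consider disjoint blocks with $r$ items in total. Let $\Pi$ be the list of their internal orders, and let $\Xi$ be the sum of $\chi_e$ over the pairs inside the blocks. For every value $x$ of $\Pi$,*
$$P^S(\Pi=x)=P(\Pi=x)\bigl(1+\delta\,\Xi(x)+O(\delta n^{-1/4})\bigr).$$

**Proof** By (B), $D=R+J$ with $R$ independent of $\Pi$. Hence
$$P^S(\Pi=x)=P(\Pi=x)\,\bar w(J(x)),\qquad \bar w(j)=\mathbb E_P\,w(R+j).$$
Let $r_l$ be the block sizes, and write $[k]_z!=\prod_{j\le k}[j]_z$. The generating function of $R$ is proportional to
$$\prod_{j>r}[j]_z\cdot\frac{[r]_z!}{\prod_l[r_l]_z!}.$$
The last factor is a $z$-multinomial coefficient, so it is a polynomial of bounded degree with nonnegative coefficients. Thus $R$ is distributed as $\sum_{j>r}\xi_j$ plus an independent bounded variable. The same is true of $D$. By (1), Proposition 2 and (5),
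$$\bar w(j)-\bar w(j+1)=\mathbb P\bigl(D_2-R_1\in\{j,j+1\}\bigr)\doteq2\delta\qquad(0\le j\le r^2).$$
Since $\mathbb E_P\,\bar w(J)=1$, we obtain $\bar w(j)=1-2\delta(j-\mathbb E_PJ)+O(\delta n^{-1/4})$. Finally, $\Xi=-2(J-\mathbb E_PJ)$. $\square$

**Lemma 5** *Iteration $0$ is regular w.h.p.*

**Proof** Let $e=\{a,b\}$ with $1\le b-a\le3$, and apply Lemma 4 to the block $\{a,\dots,b\}$. Under the uniform law, $\chi_e$ has correlation $1/3$ with $\chi_{\{a,k\}}$ and with $\chi_{\{k,b\}}$ for $a<k<b$. It is independent of the signs of pairs disjoint from $e$. Therefore
$$m_e\doteq\frac{2(b-a)+1}{3}\,\delta .$$

Now let $b>k=a+3$, and write $\prec$ for "is placed before". Then
$$\tfrac12\bigl(m_{\{a,b\}}-m_{\{a,k\}}\bigr)=P^S(k\prec a\prec b)-P^S(b\prec a\prec k)\ge0,$$
because exchanging $k$ and $b$ maps the first event onto the second and increases $D$.

By (9), each of the $n-2$ pairs with $b-a=2$ is lost with probability $o(n^{-25/18})$. Each pair with $b-a\ge3$ is lost with probability $o(n^{-49/18})$. So w.h.p. only adjacent pairs are lost. Their expected number is $o(\sqrt n)$ by (9), and w.h.p. none is tied.

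It remains to exclude overlapping losses. By Lemma 4, $\zeta=\chi_{\{a,a+1\}}(W)+\chi_{\{a+1,a+2\}}(W)$ has mean $(2+o(1))\delta$ and second moment $\frac43+o(1)$. If both pairs are lost, the sum of $M$ independent copies of $\zeta$ is nonpositive. By Bernstein's inequality, this has probability at most
$$\exp\bigl(-(\tfrac32-o(1))M\delta^2\bigr)=o(n^{-3/2}).$$
Thus w.h.p. the lost pairs form a set $A_1$ of at most $\sqrt n$ disjoint adjacent pairs, and the majority order is $\sigma_{A_1}$. Accuracy follows from (7). $\square$

Let $K_1$ be the number of adjacent pairs lost in iteration $0$. If $\gamma>5/4$, then $\mathbb EK_1\le n^{-1/4+o(1)}$ by (9), and $\lambda\le n^{1-\gamma}\to0$. The next lemma covers the remaining range.

**Lemma 6** *Let $\gamma\le5/4$. If $\lambda\to\lambda_0<\infty$, then $K_1$ converges in distribution to $\mathrm{Poisson}(2\lambda_0)$. If $\lambda\to\infty$, then $K_1/(2\lambda)\to1$ in probability.*

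**Proof** Fix $r$, and take any $r$ disjoint adjacent pairs. Let $\mu$ be the joint law of their signs under $P^S$. Let $\nu$ be the law of $r$ independent signs with mean $\delta$. By Lemma 4,
$$\eta:=\max|\mu/\nu-1|=O(\delta n^{-1/4}),\qquad M\eta^2=O(n^{-1/2}\ln n).$$
The log-likelihood ratio of $\mu^{\otimes M}$ to $\nu^{\otimes M}$ is a sum of $M$ terms of size $O(\eta)$. Under either law, these terms are independent and have mean $O(\eta^2)$. By Hoeffding's inequality, the sum exceeds $n^{-1/8}$ in absolute value with probability $O(e^{-n^{1/5}})$ under either law. Hence, for every event $E$,
$$\mu^{\otimes M}(E)=(1+o(1))\,\nu^{\otimes M}(E)+O(e^{-n^{1/5}}).$$

Under $\nu$, the pairs are lost independently. By the Berry–Esseen theorem, each is lost with probability $\bar\Phi(\delta\sqrt M)+O(M^{-1/2})$. The error term is negligible, because $\bar\Phi(\delta\sqrt M)=n^{-\gamma+o(1)}\ge n^{-5/4+o(1)}$. Therefore, uniformly in the choice of pairs,
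$$\mathbb P(\text{all $r$ pairs are lost})=(1+o(1))(2\lambda/n)^r. \tag{10}$$

Split the pairs $\{a,a+1\}$ into two classes according to the parity of $a$. Each class consists of disjoint pairs. By (10), the number of losses in either class has $r$-th factorial moment $(1+o(1))\lambda^r$. If $\lambda\to\infty$, Chebyshev's inequality applied to each class proves the claim.

If $\lambda\to\lambda_0$, then every moment of $K_1$ is bounded. Let $S_r$ count the sets of $r$ pairwise disjoint lost adjacent pairs. By (10), $\mathbb ES_r\to(2\lambda_0)^r/r!$. Moreover,
$$0\le\binom{K_1}{r}-S_r\le K_1^r\,\mathbf 1\{\text{two lost adjacent pairs overlap}\}.$$
The expectation of the right-hand side tends to zero, by the Cauchy–Schwarz inequality and the proof of Lemma 5. The factorial moments of $K_1$ therefore converge to those of $\mathrm{Poisson}(2\lambda_0)$. $\square$

#### 3.1.2 The second iteration

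Condition on any regular outcome of iteration $0$, so that $|A_1|=K_1$. By (5) and (8), $\beta\doteq\delta$ and $\kappa\doteq\delta$ at $\theta_1$. Lemma 1 gives
$$m_e\ge(2-o(1))\delta\quad(e\notin A_1),\qquad m_e=O(\delta n^{-1/4})\quad(e\in A_1).$$
By (9), each pair outside $A_1$ is lost with probability $o(n^{-2})$, so w.h.p. none is lost. Also, w.h.p. no pair of $A_1$ is tied. Together with (7), this shows that iteration $1$ is regular w.h.p. The set $A_2$ consists of the pairs of $A_1$ that are not lost, and $K=|A_2|$.

**Proof of Theorem 1(b)** By passing to subsequences, we may assume that $\gamma>5/4$ for all $n$ or that $\gamma\le5/4$ for all $n$. In the first case $\lambda\to0$, and $K\le K_1=0$ w.h.p.

In the second case, $\sqrt M\,m_e\to0$ for $e\in A_1$. By Lemma 1(iii), the covariance matrix of the signs of any fixed number $r$ of these pairs tends to the identity. The multivariate central limit theorem for bounded triangular arrays shows that each of their $2^r$ patterns of losses has probability $2^{-r}+o(1)$. This is uniform in the pairs and in the conditioning.

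Thus, given $K_1=r$, the law of $K$ tends to $\mathrm{Binomial}(r,\frac12)$. With Lemma 6, this gives the limit $\mathrm{Poisson}(\lambda_0)$. If $\lambda\to\infty$, the cases $r=1,2$ and Chebyshev's inequality give $K/K_1\to\frac12$ in probability. Lemma 6 then gives $K/\lambda\to1$. $\square$

#### 3.1.3 Convergence behavior of the algorithm

We first bound the margins once the spread parameter has grown. For every center $\sigma_A$ and every pair $e$,
$$\min_e m_e/\delta\to\infty\quad\text{uniformly for }\theta>n^{-5/4}. \tag{11}$$
Indeed, for $n^{-5/4}<\theta\le2$ we have $\beta\ge c\theta$, while (3) and (4) give $\kappa\le C(n^{-3/2}+\theta n^{-1/2})=o(\theta)$. Lemma 1 then gives $m_e\ge c\theta$. For $\theta>2$, Lemma 1 gives $m_e\ge1-4p>\frac12$.

**Lemma 7** *The event $\mathcal R_n$ holds w.h.p.*

**Proof** Iterations $0$ and $1$ have been treated. Let $t\ge2$, and condition on a history in $\mathcal R_t$. By Lemma 1, (5), (8) and (11),
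$$m_e\ge(3-o(1))\delta\quad(e\notin A_2),\qquad m_e\ge\begin{cases}(1-o(1))\delta,&t=2,\\(2-o(1))\delta,&t\ge3,\end{cases}\quad(e\in A_2).$$
If no pair is lost, the majority order is $\sigma_t$. There are fewer than $n^2$ pairs, and $|A_2|\le\sqrt n$. By (7) and (9), the probability that the first irregular iteration lies in $\{2,\dots,n-1\}$ is at most
$$n^3\,o(n^{-9/2})+\sqrt n\,o(n^{-1/2})+n^{3/2}\,o(n^{-2})+2n^2/M=o(1).\qquad\square$$

**Proof of Theorem 1(a)** Write $g_t=g(\theta_t)$, and let $t_1$ be the first $t$ with $\theta_t>2$. By Lemma 3(i), each regular iteration before $t_1$ increases $\int_0^{\theta_t}\sqrt V$ by $\pi^{-1/2}(1+O(n^{-1/4}))$. Hence (4) shows that, if the iterations are regular,
$$t_1=\sqrt{\pi n}\,\ln n+O(\sqrt n),\qquad\theta_{t_1}=2+o(1),\qquad g_{t_1}\asymp n. \tag{12}$$

After $t_1$, Lemma 3(ii) shows that $\sqrt{g_t}$ decreases by at least a positive constant per regular iteration while $g_t\ge1$. By Lemma 3(iii), it then stays below $1$. So there is a deterministic $t_2=\sqrt{\pi n}\ln n+O(\sqrt n)$ such that $g_t<1$ on $\mathcal R_t$ for all $t\ge t_2$.

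On $\mathcal R_{t+1}$ with $t\ge t_2$, the value $g_{t+1}$ equals the mean $\bar Y$ of iteration $t$. On $\mathcal R_t$, Lemma 2 bounds the conditional expectation of this mean by $(1-c)g_t$. Therefore
$$\mathbb E\bigl[g_{t+1}\mathbf 1_{\mathcal R_{t+1}}\bigr]\le(1-c)\,\mathbb E\bigl[g_t\mathbf 1_{\mathcal R_t}\bigr].$$
Since $Mg_t$ is an integer, Markov's inequality gives
$$\mathbb P\bigl(\mathcal R_{t_2+j}\cap\{g_{t_2+j}>0\}\bigr)\le M(1-c)^j.$$
As $M\le e^{\sqrt n}$, this tends to zero for $j=\lceil C\sqrt n\rceil$ with $C$ large. By Lemma 7, w.h.p. $t_1\le T\le t_2+j<n$. The statements about the center follow from regularity up to time $T$, after which the model is constant. $\square$

#### 3.1.4 Sampling the optimum

**Proof of Theorem 1(c)** Given the past, iteration $t$ samples $I$ with probability at most $2MP_t(I)$. Also $Z(q)\ge(1+q)^{n-1}$.

If $\theta_t\le2$, then $P_t(I)\le1/Z(q)\le e^{-cn}$. Since $2Mn\,e^{-cn}\to0$, w.h.p. the optimum is not sampled before $t_1$.

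Next consider $K\ge4$. We may assume $\gamma\le5/4$, since otherwise $K=0$ w.h.p. For $t\ge2$, on $\mathcal R_t\cap\{K\ge4\}$,
$$P_t(I)\le\frac{q^4}{(1+q)^{n-1}}\le\binom{n-1}{4}^{-1}.$$
Summing over the first $O(\sqrt n\ln n)$ iterations gives $O(Mn^{-4}\sqrt n\ln n)=o(1)$. By part (a), w.h.p. the model is then $1_{\sigma_2}$, and $I$ is never sampled.

Finally consider $K\le3$. Let $C$ be the upper constant in Lemma 3(ii), and choose a constant $C_1\ge1$ such that $s-C\sqrt s\ge1$ for $s\ge C_1$. Let $t^*$ be the first $t$ with $g_t\le C_1$. If the iterations before $t^*$ are regular, then $t_1<t^*\le t_2$, and Lemma 3(ii) gives $1\le g_{t^*}\le C_1$.

By (3), $q\asymp1/n$ at this stopping time. Hence $Z(q)\le(1-q)^{-n}=O(1)$ and $P_{t^*}(I)\ge cn^{-3}$. The conditional probability that all $2M$ samples of iteration $t^*$ miss $I$ is at most $\exp(-2cMn^{-3})=o(1)$. So w.h.p., if $K\le3$, the first sample of $I$ occurs between $t_1$ and $t_2$. $\square$

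The proof shows that w.h.p. the majority order exists in every iteration. Theorem 1 therefore remains true if Step 2 sorts the items by their number of pairwise majority wins, and Step 3 uses the mean distance to that center, capped at $g(0)$. This version finds the center in $O(Mn^2)$ time.

### 3.2 $P_0$ a Mallows probability distribution centered near the optimum

For the operator $G$ of [16], the threshold called $\theta'(\sigma_0)$ there equals $(6+o(1))/\sqrt{\pi n^3}$ for the following centers.

**Corollary 2** *Fix $\varepsilon>0$, let $n$ be large, and let $f$ be as in Theorem 1. Let $P_0=\mathrm{MM}(\sigma_0,\theta_0)$, where $\sigma_0$ differs from $\sigma^*$ by at least one and at most $\sqrt n$ disjoint adjacent transpositions. If $\theta_0\le(2-\varepsilon)\delta$, then $G^t(P_0)\to1_{\sigma^*}$. If $\theta_0\ge(2+\varepsilon)\delta$, then $G^t(P_0)\to1_{\sigma_0}$.*

**Proof** Write $\sigma_0=\sigma_A$. For an infinite population, the majority order is determined by the signs of the margins.

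In the first case, Lemma 1 and (5) show that the margins are negative on $A$ and positive elsewhere. The next center is therefore $I$, and it is kept forever by Lemma 1(i).

In the second case, Lemma 1, (5) and (11) show that all margins are positive for every $\theta\ge\theta_0$. The spread parameter increases by Lemma 2, so the center remains $\sigma_A$.

Once the center is fixed, each iteration lowers $g$ by $h$. By Lemma 2, $h$ is bounded away from zero while $g$ is. Hence $g\to0$. $\square$

**Table 1** Behavior of Algorithm 1 under the assumptions of Theorem 1, for $M=\frac{2\pi}9n^3(\ln n-\frac12\ln\ln n+x_n)$ and $\lambda_0=e^{-x}/(4\sqrt\pi)$. The probabilities are limits as $n\to\infty$.

| Population | Final distance to $\sigma^*$ | Converges to $1_{\sigma^*}$ | Samples $\sigma^*$ |
|---|---|---|---|
| $x_n\to-\infty$ | $(1+o(1))\lambda\to\infty$ | $0$ | $0$ |
| $x_n\to x\in\mathbb R$ | $\mathrm{Poisson}(\lambda_0)$ | $e^{-\lambda_0}$ | $e^{-\lambda_0}\bigl(1+\lambda_0+\frac{\lambda_0^2}{2}+\frac{\lambda_0^3}{6}\bigr)$ |
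| $x_n\to+\infty$ | $0$ | $1$ | $1$ |

## 4 Conclusions and future work

For the Mallows function, the convergence theorem of [16] extends to populations of polynomial size. Within the range of Theorem 1, the transition occurs at $\frac{2\pi}9n^3\ln n$ tournaments per iteration. Above the transition, a larger population does not change the leading term of the number of iterations. With $M=\lceil M^*\rceil$, the optimum is found w.h.p. after $(1+o(1))\frac{4\pi^{3/2}}9n^{7/2}\ln^2n$ evaluations. Below the transition, the dependence on the initial model observed in [16] appears even from the uniform start, as a result of sampling noise.

We expect that all $M<(\frac12+\varepsilon)M^*$ also fail for small $\varepsilon$, but we have not proved this. In that range our bounds no longer show that the center is fixed after two iterations. The needle in a haystack function, elitist replacement and the Borda estimator also remain to be analyzed with finite populations.

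## Appendix A

We use three standard bounds. Let $S$ be a sum of independent centered variables, with total variance $s^2$ and with third absolute moments summing to $\varrho$. Let $N$ be normal with mean $0$ and variance $s^2$. Then
$$\sup_u|\mathbb P(S\le u)-\mathbb P(N\le u)|\le\frac{C\varrho}{s^3},\qquad\bigl|\mathbb E|S|-\mathbb E|N|\bigr|\le\frac{C\varrho}{s^2},\qquad\mathbb E|S|^3\le C(s^3+\varrho). \tag{A.1}$$
The first two follow from the Kolmogorov and Wasserstein forms of the Berry–Esseen theorem [5]. The third is Rosenthal's inequality [13].

**Proposition 1** *The following estimates hold.*

*(i) $V\asymp nL^2$ for $\theta\le2$, and $V\asymp g\asymp nq$ for $\theta\ge2$.*

*(ii) $\sum_j\mathbb E|\xi_j-\mathbb E\xi_j|^3\le CLV$, and $|V'|\le CLV$.*

*(iii) $\int_0^2\sqrt{V(\theta)}\,d\theta=\sqrt n\ln n+O(\sqrt n)$.*

**Proof** Let $\theta\le2$. The variable $\xi_j$ is at most $n$, and it is stochastically dominated by a geometric variable of ratio $q$. Hence $\mathbb E\xi_j^3\le CL^3$, and so $\mathbb E\xi_j^2\le CL^2$.

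Moreover, $[j]_q\le L$. For $j\ge n/2$, each of the values $0,\dots,\lceil L/4\rceil$ therefore has probability at least $c/L$, which gives $\operatorname{Var}\xi_j\ge cL^2$. This proves (i) and the first bound of (ii) for $\theta\le2$.

For $\theta\ge2$ and $j\ge2$, we have $\mathbb E\xi_j^3\le Cq$, $\mathbb P(\xi_j=0)\ge c$ and $\mathbb P(\xi_j=1)\ge cq$. The same two statements follow. The second bound of (ii) holds because $-V'$ is the third central moment of $Y$, which is the sum of those of the $\xi_j$.

Differentiating $\ln Z(e^{-\theta})$ twice gives, for $0<\theta\le2$,
$$V=\frac{n}{4\sinh^2(\theta/2)}-\sum_{j=1}^n\frac{j^2}{4\sinh^2(j\theta/2)}=\frac n{\theta^2}+O(n+\theta^{-3}).$$
Thus $|\sqrt V-\sqrt n/\theta|\le C(\sqrt n\,\theta+n^{-1/2}\theta^{-2})$. The integral of this error over $[1/n,2]$ is $O(\sqrt n)$. The interval $[0,1/n]$ contributes $O(\sqrt n)$, since $V=O(n^3)$. This proves (iii). $\square$

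**Proposition 2** *Fix $r\ge0$, and let $\theta\le2$. Let $U$ be the difference of two independent copies of $\sum_{j>r}\xi_j$. Then*
$$\mathbb P(U=u)\doteq(4\pi V)^{-1/2}\qquad\text{for integers }|u|\le n^{1/5}.$$

**Proof** The law of each $\xi_j$ is log-concave, and convolution preserves log-concavity [9]. Hence $p_u=\mathbb P(U=u)$ is symmetric and log-concave, and so it is nonincreasing for $u\ge0$.

The variance of $U$ is $s^2=2V(1+O(1/n))$. By (A.1) and Proposition 1, the distribution function of $U$ is within $O(n^{-1/2})$ of the normal one with this variance.

Let $\ell=\lceil sn^{-1/4}\rceil$, so that $\ell\ge cn^{1/4}$ and $\ell/s\asymp n^{-1/4}$. For $i=0,1,2$, let $a_i$ be the average of $p_u$ over $i\ell\le u<(i+1)\ell$. The normal approximation gives
$$\ell a_i=\frac{\ell}{s\sqrt{2\pi}}+O(n^{-1/2}),\qquad\text{so}\qquad a_i\doteq(4\pi V)^{-1/2}.$$
For $|u|\le\ell$, monotonicity and log-concavity yield
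$$a_1\le p_\ell\le p_u\le p_0\le\frac{p_\ell^2}{p_{2\ell}}\le\frac{a_0^2}{a_2}.$$
Both ends are $(4\pi V)^{-1/2}(1+O(n^{-1/4}))$. $\square$
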